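# Slow Dimensionality Collapse: Sharp Limits on Measurement Selection for Infinite-Horizon Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumer and Kamalabadi (2023) choose one linear measurement per time step to forecast a system in $\mathbb R^M$ that collapses onto $K$ dimensions. They report that the Cramér–Rao lower bound (CRLB) improves on random sampling by a factor linear in the number of collapsing dimensions. This work determines the largest factor that a single policy can sustain as the sample grows. When directions collapse at rates $t^{-a_j}$, the worst-case factor is exactly $M/(K\rho)$. Here $\rho$ is a ratio of two permanents of Cauchy matrices built from the exponents below $1/2$. In particular, there are polynomial systems with an isolated attracting limit cycle on which no policy, adaptive or randomized, sustains a factor above $M/(M-1)+\varepsilon$, although the factor $M$ is attainable when the sample size is known. We also prove that the closed-form rule of Naumer and Kamalabadi attains the optimal factor $M$ under square-summable collapse. Under slower collapse, its CRLB can decay as an arbitrarily small power of the sample size $N$, while random sampling achieves order $1/N$.

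## 1 INTRODUCTION

Experiments often have to be designed before their final size is known. In classical regression this costs nothing asymptotically, since adding the best point at each step produces designs that converge to the optimum (Wynn, 1970). The same idea underlies sequential clinical trials (Atkinson, 1982), and myopic strategies are asymptotically optimal in regular Bayesian estimation (Kujala, 2015). In online learning, an unknown horizon typically costs a constant factor (Luo and Schapire, 2014).

Naumer and Kamalabadi (2023) bring sequential design to the forecasting of a single uncontrolled trajectory. When the trajectory approaches a low-dimensional set, most perturbations of the state have no effect on the distant future. For a limit cycle, they derive the best next measurement in closed form. Their simulations show a gain over random sampling that is linear in the ambient dimension. This leaves open when the linear gain holds, and whether a better policy can supply it when their rule does not.

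The closest earlier results address different questions. For a fixed collection of sensors, each observation can be compressed without loss to the dimension of the estimand (Zhang et al., 2003). This settles the limit cycle problem when the sample size is known. Belabbas (2015) optimizes a fixed sensor for a steady-state Kalman filter. Greedy selection can lose an arbitrarily large constant factor in adaptive compression (Liu et al., 2012) and in Kalman sensor selection (Ye et al., 2020). We know of no earlier bound on the cost of an unknown sample size in this model, and of no example in which its greedy rule has the wrong rate of convergence.

Our starting point is that a direction can be irrelevant to the forecast and still confound the data. If it decays more slowly than $t^{-1/2}$, the best way to separate it from the persistent directions keeps changing with the sample size. Each measurement must then serve many different future estimators. We compute the resulting loss exactly.

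### Contributions

- We find the best sustained gain for every trajectory with power-law collapse (Theorem 3.2).
- We prove that its worst-case value for given exponents is $M/(K\rho)$, and construct polynomial systems attaining it (Theorem 3.5). The linear gain can disappear almost entirely (Corollary 3.6).
- We prove that the closed-form rule is asymptotically optimal under fast collapse, and can have an arbitrarily poor rate under slow collapse (Theorems 4.1 and 4.2).
- We extend the obstruction to exponentially attracting cycles over finite ranges of sample sizes, and to an open set of unstable linear systems (Section 5).

## 2 PROBLEM FORMULATION

**System Model.** We use the model of Naumer and Kamalabadi with unit time steps and standard Gaussian noise:

$$\dot x=f(x),\qquad y_n=\langle u_n,x_n+\xi_n\rangle,\qquad \|u_n\|=1,\qquad \xi_n\overset{\text{iid}}{\sim}\mathcal N(0,I_M).$$

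Let $\varphi^t$ be the flow and $A_n=d\varphi^n_{x_0}$. A sequence is *quasi-periodic* if it has the form $h(n)=\hat h(n\omega)$ with $\hat h$ continuous on a torus. We write $\operatorname{av}[h]=\lim_N N^{-1}\sum_{n\le N}h(n)$. For a quasi-periodic sequence this mean exists, and it is the Haar integral of $\hat h$ over the closure of $\{n\omega\}$.

**Definition 2.1.** A trajectory *collapses onto $K$ dimensions with exponents* $0=a_1<a_2<\dots<a_k<\frac12$ if there are an invertible matrix $Z=[Z_1\ \cdots\ Z_k\ Z_*]$ and quasi-periodic matrices $E_j(n)$ such that

$$n^{a_j}A_nZ_j-E_j(n)\to0,\qquad \operatorname{av}[E_j^\top E_j]\succ0,\qquad \sum_n\|A_nZ_*\|^2<\infty .$$

Here $Z_j$ has $m_j\ge1$ columns and $m_1=K$. We normalize $Z_1$ so that $\operatorname{av}[E_1^\top E_1]=I_K$.

The directions $Z_1$ persist, the directions $Z_2,\dots,Z_k$ collapse slowly, and the directions $Z_*$ collapse fast. A trajectory attracted to an exponentially stable limit cycle satisfies the definition with $K=k=1$. In that case $Z_1$ is a multiple of $f(x_0)$, and $Z_*$ spans the tangent space of the isochron (Guckenheimer, 1975).

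**Measurement Family.** A policy chooses $u_n$ from past data and independent randomness. It may also be tuned to the true trajectory, with the tuning held fixed when the likelihood is differentiated. The score $\sum_n A_n^\top u_n\langle u_n,\xi_n\rangle$ is a martingale. Given initial information $J_0\succ0$, the information about $x_0$ is therefore

$$J_N(X)=J_0+\sum_{n=1}^N A_n^\top X_nA_n,\qquad X_n=\mathbb E[u_nu_n^\top]. \tag{1}$$

A *design* is any sequence $X=(X_n)$ of positive semidefinite matrices of trace one. Bounds for all designs cover all policies, and also every realized sequence $X_n=u_nu_n^\top$. Uniform random sampling is the design $I/M$. Putting $X_n=I$ in (1) describes observation of the full state.

**Forecasting Bound Objective.** The cost after $N$ measurements is the average forecasting CRLB

$$R_N(X)=\lim_{L\to\infty}\frac1L\sum_{j=1}^L\operatorname{Tr}\big(A_jJ_N^{-1}A_j^\top\big)=\operatorname{Tr}\big[(Z^\top J_NZ)^{-1}\big]_{11}. \tag{2}$$

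The subscript denotes the leading $K\times K$ block. The second equality holds because $A_jZ=[E_1(j)\ \ 0]+o(1)$. When $K=1$, we have $R_N=v^\top J_N^{-1}v$, where $v^\top$ is the first row of $Z^{-1}$.

**Measurement Optimization.** The *gain* of a design over random sampling is

$$\Gamma_N(X)=\frac{R_N(I/M)}{R_N(X)}.$$

Since $J_N(X)\preceq J_N(I)\preceq MJ_N(I/M)$, the gain never exceeds $M$.

**Problem 1 (Best Sustained Gain).** Determine $\displaystyle\Gamma^*=\sup_X\liminf_{N\to\infty}\Gamma_N(X)$.

**Known Sample Size.** Suppose $K=1$ and $N$ is given. Put $\theta=J_N(I)^{-1}v$ and take $u_n$ parallel to $A_n\theta$. Then $J_N(X)\theta=J_N(I)\theta=v$, so

$$\min_X R_N(X)=R_N(I). \tag{3}$$

This is an instance of the lossless compression of Zhang et al. (2003). By Lemma 3.1 below, its gain tends to $M$. The minimizing design, however, depends on $N$.

## 3 LIMITS OF DIMENSIONALITY REDUCTION

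We first solve Problem 1 for a given trajectory, and then find the worst trajectory with given exponents. Proofs appear in Appendix A.

### 3.1 The Best Gain Along a Trajectory

Define the positive definite $k\times k$ Cauchy matrix

$$C_{ij}=\int_0^1s^{-a_i-a_j}\,ds=\frac1{1-a_i-a_j}.$$

Let $\mathcal T$ be the affine space of tuples $c=(c_1,\dots,c_k)$ with $c_j\in\mathbb R^{m_j\times K}$ and $\operatorname{Tr}c_1=1$. Put

$$W_n(c)=\sum_{i,j}C_{ij}\,E_i(n)c_ic_j^\top E_j(n)^\top\succeq0,$$

$$\bar\mu=\min_{c\in\mathcal T}\operatorname{av}[\operatorname{Tr}W(c)],\qquad \mu=\min_{c\in\mathcal T}\operatorname{av}[\lambda_{\max}W(c)].$$

To interpret $W_n$, consider the perturbation $\sum_jN^{a_j}Z_jc_j$ of the initial state, which is scaled to the sample size $N$. At time $n$ it points approximately along $\sum_j(N/n)^{a_j}E_j(n)c_j$, a direction that turns as $N$ grows. The matrix $W_n(c)$ is a weighted second moment of these directions over $N\ge n$. The full state captures its trace, while one measurement captures at most its largest eigenvalue.

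**Lemma 3.1** (Proof: see A.1). *Let $Y_n\succeq0$ be bounded. Suppose that the means $\bar Y_{ij}=\operatorname{av}[E_i^\top YE_j]$ exist and that each $\bar Y_{jj}\succ0$. Then*

$$\lim_{N\to\infty}\frac1{NR_N(Y)}=\min_{c\in\mathcal T}\operatorname{av}[\operatorname{Tr}YW(c)].$$

*In particular, $NR_N(I)\to1/\bar\mu$ and $NR_N(I/M)\to M/\bar\mu$.*

By the strong law of large numbers, almost every realized sequence of uniform random measurements has the same means as $I/M$. Either can therefore serve as the baseline.

**Theorem 3.2** (Proof: see A.2). *For every trajectory satisfying Definition 2.1,*

$$\Gamma^*=M\mu/\bar\mu .$$

*The supremum is approached by deterministic sequences of measurements. Moreover, uniformly over all designs,*

$$\sum_{N=1}^T\frac{\Gamma_N(X)}N\le(\Gamma^*+o(1))\log T. \tag{4}$$

A policy can thus exceed $\Gamma^*$ at selected sample sizes, but not on logarithmic average.

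### 3.2 The Worst Case for Given Exponents

Let $C'$ be $C$ without its first row and column. Write $\operatorname{per}$ for the permanent, which is $1$ for the empty matrix, and define

$$\rho(a)=\frac{\operatorname{per}C}{\operatorname{per}C'}.$$

This ratio enters through the following extremal problem, where $\circ$ is the entrywise product.

**Lemma 3.3** (Proof: see A.3). $\displaystyle\min_{g\in\mathbb R^k,\ g_1=1}g^\top(C^{-1}\circ C)\,g=\rho(a)$.

The bounds $1\le\rho\le k$ are cases of an inequality of Marcus (1963). The Cauchy structure gives a finer estimate.

**Lemma 3.4** (Proof: see A.4). *With $\kappa=\sum_{j=1}^k(1-2a_j)$, we have $\kappa\le\rho(a)\le\min\{k,\,4\kappa-3\}$.*

We can now state the main theorem.

**Theorem 3.5** (Proof: see A.5). *Fix $K\ge1$ and $0=a_1<\dots<a_k<\frac12$.*

1. *Every trajectory in $\mathbb R^M$ that collapses onto $K$ dimensions with these exponents satisfies*
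$$\Gamma^*\ge\frac{M}{K\rho(a)}.$$
2. *For every $M\ge K(k+1)$ there is a polynomial vector field on $\mathbb R^M$ for which almost every trajectory converges to a fixed $K$-torus, collapses with these exponents, and attains equality for every $J_0$. When $K=1$, the torus is an isolated limit cycle.*

For a limit cycle, Lemma 3.4 gives a simple reading. In the worst case, a direction that collapses like $t^{-a}$ costs as much as $1-2a$ persistent dimensions, up to a factor of four. Taking $k=M-1$ and all exponents near zero gives the following.

**Corollary 3.6.** *For every $M\ge3$ and $\varepsilon>0$ there is a polynomial system on $\mathbb R^M$ with an isolated limit cycle such that, for almost every initial state, $M-1$ dimensions collapse and*

$$\Gamma^*<\frac M{M-1}+\varepsilon .$$

*On the same trajectories, the best gain for a known sample size tends to $M$.*

For a small instance of the construction, take $(z,w)\in\mathbb C\times\mathbb R$, $r=|z|^2-1$ and $\gamma=r^2(1+r)$, with

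$$\dot z=\Big(-\frac{r^3}4+i\Big(1+\frac{\gamma w}{\sqrt2}\Big)\Big)z,\qquad \dot w=-\frac{\gamma w}4-w^7 .$$

The exponents are $(0,\frac14)$ and $\rho=17/9$. The gain for a known sample size tends to $3$, while the best sustained gain is $27/17$.

## 4 THE CLOSED-FORM RULE

Let $K=1$. Corollary 3.11 of Naumer and Kamalabadi (2023) gives the measurement that minimizes $R_n$ once the earlier measurements are fixed:

$$u_n\ \propto\ (\Sigma_n+I)^{-1}\Sigma_nv_n,\qquad \Sigma_n=A_nJ_{n-1}^{-1}A_n^\top,\qquad v_n=A_n^{-\top}v. \tag{5}$$

We consider applying this rule at every step along the true trajectory. When no direction collapses slowly, it cannot be improved to first order.

**Theorem 4.1** (Proof: see B.1). *If $K=k=1$, then rule (5) satisfies $\Gamma_N\to M$. This includes every exponentially attracting limit cycle.*

This proves the linear gain that Naumer and Kamalabadi observed in simulation. One slow direction, however, can change the rate of convergence.

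**Theorem 4.2** (Proof: see B.2). *Let $q\ge2$ be an integer and $m=2q+6$. On $\mathbb C\times\mathbb R=\mathbb R^3$, with $r=|z|^2-1$, consider*

$$\dot z=\Big(-\frac{r^{m+1}}{2m}+i\Big(1+\frac{(1+r)r^{m+1-q}w}{m}\Big)\Big)z,\qquad \dot w=-\frac qm(1+r)r^mw-w^3. \tag{6}$$

*The circle $\{|z|=1,\ w=0\}$ is an isolated limit cycle that attracts every point with $z\ne0$. Fix an initial state with $|z_0|>1$ and $w_0=0$, and let $J_0=\varepsilon I$. Then the trajectory collapses onto one dimension and, for all sufficiently small $\varepsilon$,*

$$R_N(\text{rule (5)})\asymp N^{-8/m},\qquad R_N(I/M)\sim\frac{3(m-1)^2}{N}.$$

In this example the rule keeps its measurements almost orthogonal to the slowly collapsing direction. It gathers only finite total information about that direction, and so must keep avoiding it. Meanwhile, that direction becomes parallel to the phase direction that the forecast needs.

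The example has an isolated limit cycle and a rank-one limiting Jacobian, as their Corollary 3.11 requires, and it does not contradict one-step optimality. It lacks the exponential contraction assumed in their Lemma 3.8, as any such example must by Theorem 4.1.

## 5 HYPERBOLIC SYSTEMS

The cycles constructed above attract at algebraic rates. The obstruction also appears in two nondegenerate settings. First, exponential attraction gives no linear gain that is uniform over systems.

**Corollary 5.1** (Proof: see C.1). *For every $M\ge3$, $\varepsilon>0$ and $J_0\succ0$, there are a polynomial system on $\mathbb R^M$, a trajectory converging to an exponentially attracting limit cycle, and a finite interval $\mathcal N$ of sample sizes such that:*

1. *for each $N\in\mathcal N$, some design has $\Gamma_N>M-\varepsilon$;*
2. *each design has $\Gamma_N<M/(M-1)+\varepsilon$ for some $N\in\mathcal N$.*

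*The cycle satisfies the normal contraction hypothesis of Naumer and Kamalabadi (2023, Lemma 3.8).*

Second, Naumer and Kamalabadi observe that unstable systems are approximately low-dimensional, because the fastest mode dominates the forecast error. Let $A_n=A^n$, where $A$ has eigenvalues $\nu_1>\dots>\nu_M>1$. Replace (2) by the normalized cost

$$R_N=\lim_{L\to\infty}\nu_1^{-2L}\operatorname{Tr}\big(A_LJ_N^{-1}A_L^\top\big),$$

and keep the design $I/M$ as the baseline. The cost again has the form $v^\top J_N^{-1}v$, and the gain for a known sample size tends to $M$.

**Theorem 5.2** (Proof: see C.2). *Put $t_j=(\nu_j-1)/(\nu_j+1)$ and define $a_j$ by $1-2a_j=t_j/t_1$. There is a matrix $A$ with these eigenvalues for which every design satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{N=1}^T\Gamma_N\le\frac M{\rho(a)}.$$

*For each $\varepsilon>0$, there is a nonempty open set of matrices $A$ on which the left side is below $1+\varepsilon$ for every design.*

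## 6 CONCLUSION

The value of dimensionality collapse for measurement selection depends on its speed, with a threshold at the rate $t^{-1/2}$. For limit cycles with square-summable collapse, the closed-form rule attains the largest possible gain. For slower power laws, the gain that can be guaranteed is exactly $M\operatorname{per}C'/(K\operatorname{per}C)$, and random sampling can be nearly optimal among all policies.

These results concern the CRLB under Gaussian noise, and we have not constructed estimators attaining it. The exact formula assumes real power-law exponents. Theorem 4.2 is proved for initial states in an invariant plane, whereas the extremal examples of Theorem 3.5 work for almost every initial state.

# APPENDIX

Appendices A, B and C contain the proofs for Sections 3, 4 and 5. We use four standard facts.

**(F1)** If $B\succ0$ and $c_1$ denotes the top $K\times K$ block of a matrix $c$ with $K$ columns, then

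$$1/\operatorname{Tr}[B^{-1}]_{11}=\min\{\operatorname{Tr}c^\top Bc:\ \operatorname{Tr}c_1=1\}.$$

This follows from Cauchy–Schwarz. Duality of this kind in optimal design goes back to Elfving (1952).

**(F2)** If a bounded sequence $h$ has a mean and $0\le a<1$, summation by parts gives

$$N^{a-1}\sum_{n\le N}n^{-a}h(n)\to\frac{\operatorname{av}[h]}{1-a},\qquad \frac1{\log N}\sum_{n\le N}\frac{h(n)}n\to\operatorname{av}[h].$$

**(F3)** A Cauchy matrix $B_{ij}=1/(s_i+t_j)$ satisfies $\det(B\circ B)=\det B\cdot\operatorname{per}B$ (Borchardt, 1857).

**(F4)** Let $B$ have distinct real eigenvalues $\beta_j$ with eigenvectors $e_j$. Let $P$ be continuous with $\int^\infty\|P(\tau)\|\,d\tau<\infty$. Then $\eta'=(B+P(\tau))\eta$ has solutions with $e^{-\beta_j\tau}\eta_j(\tau)\to e_j$ (Coddington and Levinson, 1955, Chapter 3, Theorem 8.1).

## A PROOFS FOR SECTION 3

For $Y\succeq0$, the number $\operatorname{Tr}YW_n(c)$ is the inner product of $C$ with the Gram matrix of the matrices $Y^{1/2}E_j(n)c_j$. Hence

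$$\operatorname{Tr}YW_n(c)\ge\lambda_{\min}(C)\sum_j\operatorname{Tr}\big(c_j^\top E_j(n)^\top YE_j(n)c_j\big). \tag{7}$$

Take $Y=I$ and use $\lambda_{\max}W\ge M^{-1}\operatorname{Tr}W$. The objectives defining $\bar\mu$ and $\mu$ are then coercive, so both minima are attained and positive.

### A.1 Proof of Lemma 3.1

Put

$$\hat Z_N=[N^{a_1-1/2}Z_1\ \cdots\ N^{a_k-1/2}Z_k\ \ Z_*],\qquad B_N=\hat Z_N^\top J_N(Y)\hat Z_N .$$

By (2), $NR_N=\operatorname{Tr}[B_N^{-1}]_{11}$. For $i,j\le k$, the $(i,j)$ block of $B_N$ is

$$N^{a_i+a_j-1}\Big(O(1)+\sum_{n\le N}n^{-a_i-a_j}\big(E_i(n)^\top Y_nE_j(n)+o(1)\big)\Big).$$

By (F2), it tends to $C_{ij}\bar Y_{ij}$.

For the $(j,*)$ block, split the sum at a fixed $n_0$. The contribution of $J_0$ and of the terms $n\le n_0$ tends to zero. By Cauchy–Schwarz, the remainder is at most a constant times $(\sum_{n>n_0}\|A_nZ_*\|^2)^{1/2}$. Since $n_0$ is arbitrary, this block tends to zero. The $(*,*)$ block increases to a finite positive definite limit.

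Let $B=(C_{ij}\bar Y_{ij})_{i,j\le k}$. Then $\operatorname{Tr}c^\top Bc=\operatorname{av}[\operatorname{Tr}YW(c)]$ for every tuple $c$, so $B\succ0$ by (7). Thus $NR_N\to\operatorname{Tr}[B^{-1}]_{11}$, and (F1) finishes the proof. ∎

### A.2 Proof of Theorem 3.2

*Bound for every design.* Let $c$ attain $\mu$ and put $\Theta_N=\sum_jN^{a_j}Z_jc_j$. Since $a_1=0$, (2) and (F1) give

$$\frac1{R_N(X)}\le\operatorname{Tr}\Theta_N^\top J_N\Theta_N=O(N^{2a_k})+\sum_{n\le N}\operatorname{Tr}\big(X_nA_n\Theta_N\Theta_N^\top A_n^\top\big).$$

Divide by $N^2$ and sum over $N\le T$. The first terms have a bounded sum because $2a_k<1$. The others are nonnegative, so we may exchange the sums and extend the range of $N$ to infinity:

$$\sum_{N\le T}\frac1{N^2R_N(X)}\le O(1)+\sum_{n\le T}\frac{\operatorname{Tr}X_n\widetilde W_n}{n},\qquad \widetilde W_n=n\sum_{N\ge n}\frac{A_n\Theta_N\Theta_N^\top A_n^\top}{N^2}.$$

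Now

$$\sum_{N\ge n}N^{a_i+a_j-2}=(C_{ij}+o(1))\,n^{a_i+a_j-1}.$$

Definition 2.1 therefore gives $\widetilde W_n=W_n(c)+o(1)$. Since $X_n\succeq0$ has trace one, $\operatorname{Tr}X_n\widetilde W_n\le\lambda_{\max}\widetilde W_n$. By (F2),

$$\sum_{N\le T}\frac1{N^2R_N(X)}\le(\mu+o(1))\log T,$$

with an error independent of $X$. Combining this with $NR_N(I/M)\to M/\bar\mu$ and $\Gamma_N\le M$ proves (4) with $M\mu/\bar\mu$ in place of $\Gamma^*$. In particular, $\Gamma^*\le M\mu/\bar\mu$.

*Attainment.* We use the exponential smoothing of the largest eigenvalue (Nesterov, 2007). For $\beta>0$, let

$$\Phi(c)=\operatorname{av}\big[\beta^{-1}\log\operatorname{Tr}e^{\beta W(c)}\big]\ \ge\ \operatorname{av}[\lambda_{\max}W(c)].$$

This function is coercive. It can be differentiated under the mean, which is an integral over a compact group. Let $c^\beta$ minimize it on $\mathcal T$, and set

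$$X_n=\frac{e^{\beta W_n(c^\beta)}}{\operatorname{Tr}e^{\beta W_n(c^\beta)}}.$$

This design is quasi-periodic and uniformly positive definite. At $c^\beta$, the convex quadratic $c\mapsto\operatorname{av}[\operatorname{Tr}XW(c)]$ has the same derivative as $\Phi$. So $c^\beta$ also minimizes this quadratic on $\mathcal T$.

The eigenvalues of $X_n$ have entropy at most $\log M$, which gives

$$\operatorname{Tr}X_nW_n(c^\beta)\ge\beta^{-1}\log\operatorname{Tr}e^{\beta W_n(c^\beta)}-\beta^{-1}\log M .$$

By Lemma 3.1, $\lim_N1/(NR_N(X))\ge\mu-\beta^{-1}\log M$.

Finally, draw the $u_n$ independently from orthonormal eigenbases of the $X_n$, with the eigenvalues as probabilities. By the strong law for bounded independent variables, $Y_n=u_nu_n^\top$ almost surely has the same means $\bar Y_{ij}$ as $X$. Any such realization is a deterministic sequence with the same limit. Letting $\beta\to\infty$ completes the proof. ∎

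### A.3 Proof of Lemma 3.3

With $\Lambda=\operatorname{diag}(\frac12-a_j)$, we have $\Lambda C+C\Lambda=\mathbf 1\mathbf 1^\top$. Multiplying by $C^{-1}$ on both sides gives the classical formula

$$(C^{-1})_{ij}=\ell_i\ell_jC_{ij},\qquad \ell=C^{-1}\mathbf 1 .$$

No $\ell_i$ vanishes, since $C^{-1}\succ0$. The matrix $C^{-1}\circ C$ is positive definite by the Schur product theorem. The required minimum is the Schur complement of its lower right block. By (F3), this equals

$$\ell_1^2\,\frac{\det(C\circ C)}{\det(C'\circ C')}=\ell_1^2\,\frac{\det C}{\det C'}\cdot\frac{\operatorname{per}C}{\operatorname{per}C'}.$$

Since $C_{11}=1$, we have $\det C'/\det C=(C^{-1})_{11}=\ell_1^2$. The minimum is therefore $\rho(a)$. ∎

### A.4 Proof of Lemma 3.4

For $i,j\ge2$, let $C'(i|j)$ be $C'$ with the row indexed by $i$ and the column indexed by $j$ removed. Expanding the permanent along rows and columns shows that

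$$P_{ij}=C_{ij}\,\frac{\operatorname{per}C'(i|j)}{\operatorname{per}C'}$$

is doubly stochastic. Expanding $\operatorname{per}C$ along its first row and column gives

$$\rho=1+\sum_{i,j\ge2}P_{ij}\frac{C_{i1}C_{1j}}{C_{ij}}=1+\sum_{i,j\ge2}P_{ij}\frac{1-a_i-a_j}{(1-a_i)(1-a_j)}.$$

Each fraction is at most $1$, and each denominator lies in $[\frac14,1]$. Also $\sum P_{ij}=k-1$ and $\sum P_{ij}(1-a_i-a_j)=\kappa-1$. The bounds follow. ∎

### A.5 Proof of Theorem 3.5

**Part 1.** Let $c$ attain $\mu$, let $g$ attain the minimum in Lemma 3.3, and put $G=\operatorname{diag}(g)$. The tuple $gc=(g_jc_j)_j$ lies in $\mathcal T$.

Fix $n$ and put $\lambda=\lambda_{\max}W_n(c)$. For $l\le K$, let $F_l$ be the $M\times k$ matrix whose $j$th column is the $l$th column of $E_j(n)c_j$. Then $W_n(c)=\sum_lF_lCF_l^\top$. Each summand is at most $\lambda I$. So $\|F_lC^{1/2}\|_{\mathrm{op}}^2\le\lambda$, which means $F_l^\top F_l\preceq\lambda C^{-1}$. Consequently,

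$$\operatorname{Tr}W_n(gc)=\sum_l\operatorname{Tr}\big(F_l^\top F_l\,GCG\big)\le K\lambda\operatorname{Tr}(C^{-1}GCG)=K\rho\lambda .$$

Averaging over $n$ gives $\bar\mu\le K\rho\mu$. Theorem 3.2 proves Part 1.

**Part 2.** We construct a system for which these inequalities are equalities.

*The vector field.* By Cholesky factorization, choose an upper triangular matrix $E=[e_1\ \cdots\ e_k]$ and $\sigma>0$ with $\|e_1\|=1$ and

$$E^\top E=\sigma C^{-1},\qquad\text{so that}\qquad ECE^\top=\sigma I. \tag{8}$$

Since $a_1=0$, we can write

$$D=E\operatorname{diag}(a_j)E^{-1}=\begin{pmatrix}0&b^\top\\0&D'\end{pmatrix}.$$

The eigenvalues of $D'$ are $a_2,\dots,a_k$. Choose an integer $p$ with $2pa_2>1$. For $(z,w)\in\mathbb C\times\mathbb R^{k-1}$, put $r=|z|^2-1$ and $\gamma=r^2(1+r)$, and define

$$\dot z=\Big(-\frac{r^3}4+i(1-\gamma\,b^\top w)\Big)z,\qquad \dot w=-\gamma D'w-\|w\|^{2p}w. \tag{9}$$

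When $k=1$, omit $w$ and $p$. This is a polynomial vector field on $\mathbb R^{k+1}$.

*Its trajectories.* We have $\dot r=-\frac12r^3(1+r)$. Suppose $|z_0|\notin\{0,1\}$. Then $r\to0$, and $s=r^{-2}$ satisfies $\dot s=1+r$. Hence $s_t/t\to1$ and $\gamma=\dot s/s$. It follows that

$$w_t=\exp\Big(-\int_0^t\|w\|^{2p}\Big)\,(s_t/s_0)^{-D'}w_0=O(t^{-a_2}).$$

The angle $\phi=\arg z$ satisfies $\dot\phi=1+O(t^{-1-a_2})$, so $\phi_t-t$ has a limit $\phi_\infty$.

If $|z_0|=1$, then $\dot w=-\|w\|^{2p}w$, and again $w\to0$. Thus the cycle $\{|z|=1,\ w=0\}$ attracts every point with $z\ne0$, and is isolated.

*Its exponents.* Assume $|z_0|\notin\{0,1\}$. The equation for $r$ is autonomous, so variations with $\delta r=0$ keep this property. Their coordinates $\eta=(\delta\phi,\delta w)$ satisfy

$$\dot\eta=\big(-\gamma D+O(\|w\|^{2p})\big)\eta .$$

In the time variable $\log s$, this is the constant matrix $-D$ plus a perturbation. The perturbation is integrable because $\int\|w\|^{2p}\,dt<\infty$. By (F4), there are independent solutions $\eta_j=t^{-a_j}(e_j+o(1))$.

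The Cartesian form of a variation is $(iz\,\delta\phi,\delta w)$. Let $Z_j$ be the Cartesian initial value of $\eta_j$. Since $|z_t|\to1$,

$$n^{a_j}A_nZ_j-Q(n)e_j\to0,\qquad Q(t)(\delta\phi,\delta w)=\big(ie^{i(t+\phi_\infty)}\delta\phi,\ \delta w\big).$$

Here $Q(t)$ is a periodic isometry from $\mathbb R^k$ into $\mathbb R^{k+1}$.

One direction remains. The flow commutes with rotations of $z$, so both $f(x_t)$ and $(iz_t,0)$ solve the variational equation. By (9), their difference is $O(1/t)$ and has a nonzero radial component. Its initial value serves as $Z_*$. This verifies Definition 2.1.

*Its gain.* Take the product of $K$ copies of (9), and add $M-K(k+1)$ coordinates obeying $\dot x=-x$. For almost every initial state, the columns of $E_j(n)$ are $Q_l(n)e_j$ for $l\le K$. The $Q_l(n)$ are isometries with mutually orthogonal ranges.

By (8), $E_i^\top E_j=\sigma(C^{-1})_{ij}I_K$. By homogeneity, Lemma 3.3 gives $g^\top(C^{-1}\circ C)g\ge\rho g_1^2$ for all $g$. Applying this to each matrix entry of $c\in\mathcal T$ gives

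$$\operatorname{Tr}W_n(c)=\sigma\sum_{i,j}(C^{-1}\circ C)_{ij}\operatorname{Tr}(c_ic_j^\top)\ge\sigma\rho\|c_1\|_F^2\ge\frac{\sigma\rho}K .$$

So $\bar\mu\ge\sigma\rho/K$. On the other hand, take $c_j=I_K/K$ for every $j$. Then (8) gives

$$W_n(c)=\frac\sigma{K^2}\sum_lQ_l(n)Q_l(n)^\top\preceq\frac\sigma{K^2}I .$$

So $\mu\le\sigma/K^2$, and Theorem 3.2 gives $\Gamma^*\le M/(K\rho)$. Part 1 gives equality. ∎

## B PROOFS FOR SECTION 4

Since $(\Sigma_n+I)^{-1}\Sigma_n=A_n(J_{n-1}+A_n^\top A_n)^{-1}A_n^\top$, rule (5) can be written as

$$u_n=\frac{A_n\theta_n}{\|A_n\theta_n\|},\qquad \theta_n=\operatorname*{arg\,min}_{v^\top\theta=1}\big\{\theta^\top J_{n-1}\theta+\|A_n\theta\|^2\big\}.$$

The vector $J_n\theta_n=(J_{n-1}+A_n^\top A_n)\theta_n$ is a multiple of $v$. So $\theta_n$ also minimizes $\theta^\top J_n\theta$ subject to $v^\top\theta=1$. Writing $S_n=1/R_n$, we obtain

$$S_n=\theta_n^\top J_n\theta_n=\min_{v^\top\theta=1}\big\{\theta^\top J_{n-1}\theta+\|A_n\theta\|^2\big\}\ \ge\ S_{n-1}+\|A_n\theta_n\|^2. \tag{10}$$

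### B.1 Proof of Theorem 4.1

Here $\bar\mu=1$. Write $\theta_n=Z_1+Z_*\chi_n$. Since $\theta_n^\top J_0\theta_n\le S_n\le1/R_n(I)=O(n)$, we have $\|\chi_n\|^2=O(n)$. Kronecker's lemma gives

$$\sum_{n\le N}\|A_nZ_*\chi_n\|^2=O\Big(\sum_{n\le N}n\|A_nZ_*\|^2\Big)=o(N).$$

Also $\sum_{n\le N}\|A_nZ_1\|^2=(1+o(1))N$. By (10) and the triangle inequality in $\ell^2$, $S_N\ge(1-o(1))N$. Lemma 3.1 and $\Gamma_N\le M$ now give $\Gamma_N\to M$. ∎

### B.2 Proof of Theorem 4.2

*The Jacobian.* In (6), $\dot r=-r^{m+1}(1+r)/m$ with $m$ even. So $r\to0$ and $w\to0$ whenever $z_0\ne0$. On the chosen trajectory, $w=0$, $r>0$, and $\frac d{dt}r^{-m}=1+r$. Hence

$$r_n\sim n^{-1/m},\qquad |r_{n+1}-r_n|=O(r_n/n).$$

Along $w=0$, the radial variation decouples from the others. It is proportional to the radial velocity and is square-summable. The remaining variations satisfy

$$\delta\dot w=q\,\frac{\dot r}r\,\delta w,\qquad \delta\dot\phi=-\dot r\,r^{-q}\,\delta w .$$

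Thus $\delta w=r^q\chi$ and $\delta\phi=\psi-r\chi$ for constants $\psi,\chi$. Let $Z_1$ and $Z_2$ correspond to $(\psi,\chi)=(1,0)$ and $(0,1)$.

Definition 2.1 holds with exponents $(0,1/m)$, with $E_1$ the unit tangent and $E_2=-E_1$. Therefore

$$\bar\mu=\min_c\int_0^1(1-cs^{-1/m})^2\,ds=\frac1{(m-1)^2}.$$

Lemma 3.1 gives the claim about random sampling.

*Reduction to one variable.* The matrices $J_0=\varepsilon I$ and $A_n^\top A_n$ are block diagonal with respect to the radial direction and its orthogonal complement. The vector $v$ has no radial part. By induction, each $J_n$ is block diagonal and each $\theta_n$ has no radial part. We may therefore restrict to $\theta=Z_1+\chi Z_2$, for which

$$\|A_n\theta\|^2=(1+r_n)(1-r_n\chi)^2+r_n^{2q}\chi^2=d_n+h_n(\chi-\chi_n^*)^2.$$

Completing the square and using $2q-2=m-8$ gives

$$h_n=(1+r_n)r_n^2+r_n^{2q}\asymp n^{-2/m},\qquad d_n=\frac{(1+r_n)r_n^{2q}}{h_n}\asymp n^{-1+8/m},\qquad \chi_n^*=\frac{(1+r_n)r_n}{h_n}.$$

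As a function of $r$, the minimizer $\chi^*$ has derivative $O(r^{-2})$. So $|\chi_{n+1}^*-\chi_n^*|=O(n^{-1+1/m})$.

*The recursion.* Write $\theta^\top J_n\theta=S_n+H_n(\chi-\chi_n)^2$, and put $g_n=|\chi_n^*-\chi_{n-1}|$. By (10), $\chi_n$ is the average of $\chi_{n-1}$ and $\chi_n^*$ with weights $H_{n-1}$ and $h_n$. Hence

$$g_{n+1}\le\frac{H_{n-1}}{H_{n-1}+h_n}\,g_n+|\chi_{n+1}^*-\chi_n^*|,\qquad d_n\le S_n-S_{n-1}\le d_n+H_{n-1}g_n^2. \tag{11}$$

The first-order condition for $\chi_n$ is $\langle A_nZ_2,A_n\theta_n\rangle=-H_{n-1}(\chi_n-\chi_{n-1})$. Therefore

$$H_n-H_{n-1}=\langle u_n,A_nZ_2\rangle^2=\frac{H_{n-1}^2(\chi_n-\chi_{n-1})^2}{\|A_n\theta_n\|^2}\le\frac{H_{n-1}^2g_n^2}{d_n}.$$

Since $H_n\ge H_{n-1}$, this yields

$$\frac1{H_{n-1}}-\frac1{H_n}\le\frac{g_n^2}{d_n}. \tag{12}$$

*A comparison sequence.* Define

$$\bar g_1=g_1,\qquad \bar g_{n+1}=\frac{\bar g_n}{1+h_n}+|\chi_{n+1}^*-\chi_n^*|.$$

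This sequence does not depend on $\varepsilon$, because $\chi_0$ does not. For some constants $b_1,b_2>0$,

$$\bar g_{n+1}\le(1-b_1n^{-2/m})\,\bar g_n+b_2n^{-1+1/m}.$$

We claim that $\bar g_n\le Bn^{-1+3/m}$ for some $B$. We have $n^{-1+3/m}-(n+1)^{-1+3/m}\le n^{-2+3/m}$, so the induction step holds whenever

$$Bb_1-b_2\ge Bn^{-1+2/m}.$$

This is true when $B\ge2b_2/b_1$ and $n^{-1+2/m}\le b_1/2$. Enlarging $B$ covers the finitely many earlier indices. It follows that

$$L=\sum_n\frac{\bar g_n^2}{d_n}=O\Big(\sum_nn^{-1-2/m}\Big)<\infty .$$

*Conclusion.* Take $\varepsilon$ so small that $H_0=\varepsilon\|Z_2\|^2\le1/(1+L)$. Suppose that $g_j\le\bar g_j$ for all $j\le n$. Summing (12) gives $1/H_n\ge1/H_0-L\ge1$, so $H_{n-1}\le H_n\le1$. Then (11) gives $g_{n+1}\le\bar g_{n+1}$.

By induction, $H_n\le1$ and $g_n^2\le\bar g_n^2\le Ld_n$ for all $n$. The second part of (11) becomes

$$d_n\le S_n-S_{n-1}\le(1+L)\,d_n .$$

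Summing gives $S_N\asymp N^{8/m}$. ∎

## C PROOFS FOR SECTION 5

### C.1 Proof of Corollary 5.1

Take the system (9) and a trajectory from Corollary 3.6. By Lemma 3.1, there is $N_0$ such that $R_N(I/M)/R_N(I)>M-\varepsilon$ for all $N\ge N_0$. By (4), there is $T$ such that every design satisfies

$$\sum_{N=N_0}^T\frac{\Gamma_N}N<\Big(\frac M{M-1}+\varepsilon\Big)\sum_{N=N_0}^T\frac1N .$$

Put $\mathcal N=\{N_0,\dots,T\}$. For $\zeta>0$, add $-\zeta rz$ to $\dot z$ and $-\zeta w$ to $\dot w$ in (9). Also add $-\zeta\,b^\top D'^{-1}w$ to the angular velocity. The field remains polynomial, and the same cycle attracts the trajectory exponentially.

We verify the normal contraction hypothesis. On the cycle, the rotation contributes a skew-symmetric part to $df$, and the new angular term has a tangential image. Hence $e^\top(df+df^\top)e\le-2\zeta\|e\|^2$ for every normal vector $e$.

Next we show that $v$ is continuous at $\zeta=0$. The vector $v$ is the gradient of the asymptotic phase $\phi_\infty=\lim_t(\phi_t-t)$. For every $\zeta\ge0$,

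$$\frac d{dt}\big(\phi-t-b^\top D'^{-1}w\big)=\|w\|^{2p}\,b^\top D'^{-1}w,$$

so

$$\phi_\infty=\phi_0-b^\top D'^{-1}w_0+\int_0^\infty\|w\|^{2p}\,b^\top D'^{-1}w\,dt .$$

The construction in A.5 permits $w_0=0$, and we choose the trajectory accordingly. At such a point the integral has zero gradient. So $v$ is the gradient of $\phi_0-b^\top D'^{-1}w_0$, and is independent of $\zeta$. Equivalently, $\delta\phi-b^\top D'^{-1}\delta w$ is conserved by the variational equation along $w=0$.

The matrices $A_1,\dots,A_T$ depend continuously on $\zeta$, and the tuples $(X_1,\dots,X_T)$ form a compact set. Both strict inequalities therefore persist on $\mathcal N$ for small $\zeta>0$. Together with (3), they prove the two claims. ∎

### C.2 Proof of Theorem 5.2

Write $A=E\operatorname{diag}(\nu_j)E^{-1}$ with columns $e_j$ and $\|e_1\|=1$. Then $R_N=[(E^\top J_NE)^{-1}]_{11}$. Define

$$\widetilde C_{ij}=\sum_{l\ge0}(\nu_i\nu_j)^{-l}=\frac{(1+t_i)(1+t_j)}{4t_1}\,C_{ij}.$$

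For a constant $\alpha>0$,

$$\operatorname{diag}(\nu_j^{-N})\,E^\top J_N(\alpha I)E\,\operatorname{diag}(\nu_j^{-N})\to\alpha\,(E^\top E)\circ\widetilde C .$$

By (F1), $\nu_1^{-2N}/R_N(\alpha I)\to\alpha\tilde\mu$, where

$$\tilde\mu=\min_{g_1=1}g^\top\big((E^\top E)\circ\widetilde C\big)g .$$

With (3), this shows that the gain for a known sample size tends to $M$.

For an arbitrary design, apply (F1) with the vector $\sum_j(\nu_1/\nu_j)^Ne_j$. With $\psi_l=\sum_j\nu_j^{-l}e_j$, this gives

$$\frac{\nu_1^{-2N}}{R_N(X)}\le O(\nu_M^{-2N})+\sum_{n\le N}\psi_{N-n}^\top X_n\psi_{N-n}.$$

Sum over $N\le T$ and use $\sum_{l\ge0}\psi_l\psi_l^\top=E\widetilde CE^\top$. The result is

$$\limsup_{T\to\infty}\frac1T\sum_{N\le T}\Gamma_N\le\frac{M\lambda_{\max}(E\widetilde CE^\top)}{\tilde\mu}. \tag{13}$$

Choose $E$ with $E^\top E=\sigma\widetilde C^{-1}$, where $\sigma$ makes $\|e_1\|=1$. Then $E\widetilde CE^\top=\sigma I$. The matrices $\widetilde C$ and $C$ differ by a diagonal congruence, so $\widetilde C^{-1}\circ\widetilde C=C^{-1}\circ C$. Lemma 3.3 gives $\tilde\mu=\sigma\rho(a)$, and the right side of (13) equals $M/\rho(a)$.

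Finally, fix $\nu_1$ and let $\nu_M$ approach it. All $a_j$ tend to zero, so $\rho(a)\to M$ by Lemma 3.4. The right side of (13) is continuous in the eigenvalues and eigenvectors. These can be chosen continuously near any matrix with distinct real eigenvalues, which gives the required open set. ∎
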